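\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\gen}{\mathrm{gen}_W}

\begin{document}
\title{A Short Proof of the Input-output Information Bound for Replay-based Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replay-based continual learning (CL) fits a model to the current task together with a few stored examples of each earlier task. Wen et al.\ bound the resulting generalization error in terms of the mutual information between the hypothesis and each of these samples. Their proof splits the error of every earlier task into an ideal gap and a memory compression gap, estimates the two separately, and then eliminates the discarded data by a conditional independence argument. This paper shows that the theorem needs none of these steps. A proof from first principles, which integrates the inequality $x\le e^x-1$ and never involves the discarded data, gives a smaller bound with optimal constants. The original bound follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$. Under the conditional independence used in the original proof, the two gaps are moreover fixed multiples of a single quantity, so their separate bounds are recovered as well.
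\end{abstract}

\section{Introduction}
A continual learner meets its tasks one at a time and has to remain accurate on those whose data it no longer holds. Replay methods keep $\tilde n$ of the $n$ samples of each earlier task and train on them alongside the new data. Since the stored sample is small, the learner may overfit it. Wen et al.\ \cite{wen} quantify this effect through mutual information (MI). Their main theorem \cite[Theorem IV.1]{wen} bounds the generalization error under a subgaussian loss by three kinds of terms, which account for the current task, the previous tasks, and the compression of the previous tasks into memory.

The proof in \cite{wen} follows the form of the bound. It adds and subtracts the empirical risk on the full dataset of each previous task. This brings in the discarded samples, which occur on neither side of the inequality to be proved, and most of the subsequent work is spent on them. The proof forms a contrast between stored and discarded samples, computes its subgaussian constant, and applies the Donsker--Varadhan formula a second time. It then uses the chain rule and a conditional independence property to remove the discarded samples from the information terms.

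We leave the discarded samples out from the start. A randomly selected memory is itself an i.i.d.\ sample of size $\tilde n$, so previous and current tasks obey one and the same estimate. The two terms that \cite{wen} attaches to a previous task then come from the identity
\begin{equation}\label{eq:split}
\frac1{\tilde n}=\frac1n+\frac{n-\tilde n}{n\tilde n}.
\end{equation}
The contributions of this paper are the following.
\begin{itemize}
\item We prove \cite[Theorem IV.1]{wen} with its original constants, for arbitrary hypothesis spaces and possibly unbounded losses. The whole proof is Appendix~\ref{app:main}. It invokes no earlier generalization bound, variational formula, or chain rule.
\item The proof yields a smaller bound, and it also covers learners that depend on the discarded samples. An example shows that the constants of the smaller bound are optimal for all $n$, $\tilde n$ and any number of tasks.
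\item For the learners covered by the original proof, we show that the ideal gap and the memory compression gap are exactly the fractions $\tilde n/n$ and $1-\tilde n/n$ of the error of the task. This improves the bound on each of them.
\end{itemize}

\section{Related Work}
\subsection{Replay-based Continual Learning}
The setting, the three-term bound, and the two gaps are due to Wen et al.\ \cite{wen}, whose proof is the only earlier proof of that bound known to us. Gong et al.\ \cite{gong} later gave a layer-wise analysis of replay. Its input-layer corollary also involves only the available samples, but it pools them into a single information term. As explained after Theorem~\ref{thm:main}, the pooled bound can be much larger than the bound of \cite{wen}, and both follow from the estimate proved here.

\subsection{Information-theoretic Analysis}
MI bounds on generalization go back to Russo and Zou \cite{russo} and Xu and Raginsky \cite{xu}. The estimate that we establish for a single task is \cite[Theorem 1]{xu}, and we claim no novelty for it. Applying it to only part of the training data is the idea behind the individual-sample and random-subset bounds \cite{bu,negrea,rodriguez,harutyunyan}. What this paper adds is the observation that this idea replaces the entire two-gap analysis of replay.

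We derive the single-task estimate in full, so that no work is left to a citation. The closest derivation is that of Hellstr\"om and Durisi \cite[Theorem 1 and the corollary following it]{hellstrom}, from which we take the exponential moment and the choice of its parameter. Where they change measure and apply Jensen's inequality, we integrate the classical Young inequality $ab\le a\log a-a+e^b$, which is the pointwise form of the easy half of the Donsker--Varadhan formula. This requires no mutual absolute continuity and settles integrability along the way. As in Negrea et al.\ \cite[Appendix C]{negrea}, the loss is centered separately for each hypothesis.

\section{Preliminaries}
\subsection{Basic Notations}
Logarithms are natural, $0\log0=0$, and $[t]=\{1,\dots,t\}$. The law of a random variable $X$ is written $P_X$. If $P_{X,Y}$ has a density $\rho$ with respect to $Q=P_X\otimes P_Y$, then $I(X;Y)=\E_Q[\rho\log\rho]$. Otherwise $I(X;Y)=\infty$. An integrable real variable $X$ is $\sigma$-subgaussian if $\E e^{\lambda(X-\E X)}\le e^{\lambda^2\sigma^2/2}$ for every $\lambda\in\mathbb R$. An upper bound that contains an infinite information term is read as $+\infty$. We take $\sigma>0$, since the bounds for $\sigma=0$ follow by letting $\sigma\downarrow0$.

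\subsection{Replay-based Continual Learning}
We work in the model of \cite{wen}. Task $i\in[T]$ supplies a dataset $D^i=(Z^i_1,\dots,Z^i_n)\sim\mu_i^{\otimes n}$, where $\mu_i$ is a distribution on $\mathcal Z$. Its memory $M^i$ consists of $\tilde n$ of these samples, $1\le\tilde n\le n$, whose indices are selected at random, independently of the data. Listing the selected samples first leaves the law of $D^i$ unchanged, so as in \cite{wen} we write $M^i=(Z^i_1,\dots,Z^i_{\tilde n})$. At time $t\in[T]$, the available sample of task $i$ and its size are
\begin{equation*}
(A^i,m_i)=\begin{cases}(M^i,\tilde n),& i<t,\\ (D^t,n),& i=t.\end{cases}
\end{equation*}
In both cases $A^i\sim\mu_i^{\otimes m_i}$.

The learner outputs a random hypothesis $W\in\mathcal W$, which may depend on the data in any way. For a measurable loss $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$, let $R_i(w)=\E_{Z\sim\mu_i}[\ell(w,Z)]$. The generalization error is the sum of the errors of the individual tasks:
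\begin{equation}\label{eq:gen}
\gen=\sum_{i=1}^t g_i,\qquad
g_i=\E\Big[R_i(W)-\frac1{m_i}\sum_{j=1}^{m_i}\ell(W,Z^i_j)\Big].
\end{equation}
The proof will show that, for a subgaussian loss, $g_i$ exists whenever $I(W;A^i)$ is finite.

\section{Hypothesis-based Generalization Bounds}\label{sec:bounds}
This section states the main theorem and two complements, neither of which is used to prove it. All proofs are in the Appendix.

\subsection{Input-output MI Bounds}
The bound \eqref{eq:three} in the next theorem is \cite[Theorem IV.1]{wen}.

\begin{theorem}\label{thm:main}
Let $t\in[T]$ and $1\le\tilde n\le n$. Suppose that $\ell(w,Z)$ is $\sigma$-subgaussian under $Z\sim\mu_i$ for every $w\in\mathcal W$ and $i\in[t]$. Then
\begin{align}
|\gen|&\le\sqrt{\frac{2\sigma^2}{n}I(W;D^t)}+\sum_{i=1}^{t-1}\sqrt{\frac{2\sigma^2}{\tilde n}I(W;M^i)}\label{eq:direct}\\
&\le\sqrt{\frac{2\sigma^2}{n}I(W;D^t)}+\sum_{i=1}^{t-1}\bigg(\sqrt{\frac{2\sigma^2}{n}I(W;M^i)}+\sqrt{\frac{2\sigma^2(n-\tilde n)}{n\tilde n}I(W;M^i)}\bigg).\label{eq:three}
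\end{align}
\end{theorem}

Write $p=\tilde n/n$. Passing from \eqref{eq:direct} to \eqref{eq:three} multiplies the contribution of each previous task by $\sqrt p+\sqrt{1-p}\in[1,\sqrt2]$, so the numerical gain in \eqref{eq:direct} is a constant factor. There is also a gain in scope. The proof in \cite{wen} relies on
\begin{equation}\label{eq:ci}
I(W;D^i\setminus M^i\mid M^i)=0
\end{equation}
for $i<t$. This can fail when training starts from the parameters learned on earlier tasks, since those were fitted to all of $D^i$. Theorem~\ref{thm:main} needs neither \eqref{eq:ci} nor independence between tasks.

When the tasks are independent, $\sum_iI(W;A^i)\le I(W;A^1,\dots,A^t)$. The Cauchy--Schwarz inequality then turns \eqref{eq:direct} into the pooled bound of \cite{gong},
\begin{equation*}
|\gen|\le\sqrt{2\sigma^2\Big(\frac{t-1}{\tilde n}+\frac1n\Big)I(W;A^1,\dots,A^t)}.
\end{equation*}
The pooled bound does not dominate \eqref{eq:three}: if $W$ depends on $D^t$ alone, it is larger by the factor $\sqrt{1+(t-1)n/\tilde n}$.

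\subsection{Bounds on the Individual Gaps}
For $i<t$, the ideal gap and the memory compression gap of \cite{wen} are
\begin{equation*}
g_i^{\mathrm{id}}=\E\Big[R_i(W)-\frac1n\sum_{j=1}^n\ell(W,Z^i_j)\Big],\qquad
g_i^{\mathrm{mem}}=g_i-g_i^{\mathrm{id}}.
\end{equation*}
The original proof bounds them by the first and second term, respectively, in the parentheses of \eqref{eq:three}. The short proof loses none of this information.

\begin{theorem}\label{thm:gaps}
In the setting of Theorem~\ref{thm:main}, let $i<t$ satisfy \eqref{eq:ci} and $I(W;M^i)<\infty$. Put $p=\tilde n/n$ and $B_i=\sqrt{2\sigma^2I(W;M^i)/\tilde n}$. Then
\begin{equation*}
g_i^{\mathrm{id}}=p\,g_i,\qquad g_i^{\mathrm{mem}}=(1-p)\,g_i,
\end{equation*}
and consequently $|g_i^{\mathrm{id}}|\le pB_i$ and $|g_i^{\mathrm{mem}}|\le(1-p)B_i$.
\end{theorem}

The corresponding terms of \eqref{eq:three} are $\sqrt p\,B_i$ and $\sqrt{1-p}\,B_i$, so Theorem~\ref{thm:gaps} improves both. It also explains why one estimate suffices: under \eqref{eq:ci}, the two variational arguments of \cite{wen} bound multiples of the same number.

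\subsection{Tightness}
The next theorem shows that nothing further can be gained in the constants.

\begin{theorem}\label{thm:tight}
For all $t\ge1$, $1\le\tilde n\le n$, $\sigma>0$ and $\varepsilon\in(0,1)$, there are independent tasks, a $\sigma$-subgaussian loss with values in $\{0,2\sigma\}$, and a learner that uses only $A^1,\dots,A^t$, such that
\begin{equation*}
g_i\ge\sqrt{1-\varepsilon^2}\,\sqrt{\frac{2\sigma^2}{m_i}I(W;A^i)}>0\qquad\text{for every }i\in[t].
\end{equation*}
\end{theorem}

Hence the ratio of the two sides of \eqref{eq:direct} can be arbitrarily close to one, even for the zero-one loss and for learners that satisfy \eqref{eq:ci}.

\section{Conclusion}
The input-output MI bound for replay-based CL follows from a single estimate, applied to the available sample of each task, and from the identity \eqref{eq:split}. Omitting the discarded samples shortens the proof, removes a conditional independence requirement, and gives optimal constants. As in \cite{wen}, the memory is assumed to be selected independently of the data. The supersample, prediction-based, and algorithm-based bounds of \cite{wen} are separate statements, and no claim about them is made here.

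\appendices
\section{Detailed Proofs in Section \ref{sec:bounds}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
We may assume that all the information terms are finite. Fix $i\in[t]$, and let $\rho$ be the density of $P_{W,A^i}$ with respect to $Q=P_W\otimes\mu_i^{\otimes m_i}$. For $\lambda\in\mathbb R$, put
\begin{equation*}
G=\sum_{j=1}^{m_i}\big(R_i(W)-\ell(W,Z^i_j)\big),\qquad F=\lambda G-\frac{m_i\lambda^2\sigma^2}{2}.
\end{equation*}
Under $Q$ and given $W$, the summands of $G$ are independent, centered and $\sigma$-subgaussian, so $\E_Q[e^F]\le1=\E_Q[\rho]$. Taking $x=F-\log\rho$ in $x\le e^x-1$ and multiplying by $\rho$ gives
\begin{equation}\label{eq:young}
\rho F\le\rho\log\rho+e^F-\rho,
\end{equation}
which also holds where $\rho=0$. The right side is $Q$-integrable, so the cases $\lambda=\pm1$ show that $\rho G$ is $Q$-integrable. Thus $g_i=\E_Q[\rho G]/m_i$ exists. Integrating \eqref{eq:young} with $\lambda=g_i/\sigma^2$ yields
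\begin{equation}\label{eq:task}
\frac{m_i\,g_i^2}{2\sigma^2}=\E_Q[\rho F]\le\E_Q[\rho\log\rho]=I(W;A^i).
\end{equation}
Solving for $|g_i|$ and summing over $i$ proves \eqref{eq:direct}. The identity \eqref{eq:split} and $\sqrt{a+b}\le\sqrt a+\sqrt b$ then give \eqref{eq:three}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gaps}}
\begin{proof}
The discarded sample $D^i\setminus M^i$ is independent of $M^i$, and by \eqref{eq:ci} it is independent of $W$ given $M^i$. It is therefore independent of $W$. For $j>\tilde n$, the variable $R_i(W)-\ell(W,Z^i_j)$ is thus centered and $\sigma$-subgaussian given $W$, so it is integrable with mean zero. Only the stored samples contribute to the ideal gap:
\begin{equation*}
g_i^{\mathrm{id}}=\frac1n\,\E\Big[\sum_{j=1}^{\tilde n}\big(R_i(W)-\ell(W,Z^i_j)\big)\Big]=p\,g_i.
\end{equation*}
Hence $g_i^{\mathrm{mem}}=(1-p)g_i$. Finally, $|g_i|\le B_i$ by \eqref{eq:task}.
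\end{proof}

\subsection{Proof of Theorem \ref{thm:tight}}
\begin{proof}
Let $\mathcal Z=[t]\times\{\pm1\}$, $\mathcal W=\{\pm1\}^t$ and $\ell(w,(x,y))=\sigma(1-w_xy)$. Take independent tasks, with $\mu_i$ uniform on $\{i\}\times\{\pm1\}$. Then $R_i\equiv\sigma$, and the loss is $\sigma$-subgaussian because $\cosh u\le e^{u^2/2}$. Let $\bar Y_i$ be the average label in $A^i$, so that $\E[\bar Y_i]=0$ and $\E[\bar Y_i^2]=1/m_i$. Given the data, the learner draws the coordinates of $W$ independently, setting $W_i=\pm1$ with probability $(1\pm\varepsilon\bar Y_i)/2$. Then
\begin{equation*}
g_i=\sigma\,\E[W_i\bar Y_i]=\frac{\sigma\varepsilon}{m_i},
\end{equation*}
and in particular $I(W;A^i)>0$ by \eqref{eq:task}.

The pairs $(W_k,A^k)$, $k\in[t]$, are independent, and $W_i$ is uniform on $\{\pm1\}$. Therefore
\begin{equation*}
I(W;A^i)=I(W_i;A^i)=\E[\phi(\varepsilon\bar Y_i)],\qquad
\phi(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u).
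\end{equation*}
Since $\phi(0)=\phi'(0)=0$ and $\phi''(u)=1/(1-u^2)$, we have $\phi(u)\le u^2/\big(2(1-\varepsilon^2)\big)$ for $|u|\le\varepsilon$. It follows that
\begin{equation*}
\frac{2\sigma^2}{m_i}I(W;A^i)\le\frac{\sigma^2\varepsilon^2}{m_i^2(1-\varepsilon^2)}=\frac{g_i^2}{1-\varepsilon^2}.\qedhere
\end{equation*}
\end{proof}

\end{document}
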